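\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Guesswork and denominators of stationary distributions]{Guesswork bounds for denominators of stationary distributions in finite Markov chains}
\author{Claude}
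\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Skomra proved that the stationary distribution of an irreducible rational stochastic matrix of order $n$ has a common denominator at most $n\min\{D,M^{n-1}\}$, where $D$ is the product and $M$ the least common multiple of the row denominators. We show that the factor $n$ shrinks as the rows spread out. If every row has at most $d$ nonzero entries, it can be replaced by $(n+2d^5)/\bar\gamma$. Here $\bar\gamma\in[1,(d+1)/2]$ is the expected number of guesses needed to identify the next state of the stationary chain. Explicit chains attain this bound, for fixed $d$, up to the value of the additive constant. With no sparsity assumption, we show that the factor $n$ can be replaced by $3e/2$ times the sum of the squared entries of the matrix. The first bound comes from a switching argument for rooted trees, and the second from an eigenvalue estimate.
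\end{abstract}

\maketitle

\section{Introduction}

This note concerns the size of the exact stationary distribution of a Markov chain with rational data. Let $P$ be an irreducible stochastic matrix of order $n$ with rational entries, let $\pi$ be its stationary distribution, and let $\den(\pi)$ be the lowest common denominator of $\pi_1,\dots,\pi_n$. Skomra~\cite{skomra} bounded $\den(\pi)$ by a product of two factors. One depends on the denominators of $P$, and the other is the number of states $n$. We ask what the second factor should be once the values of the transition probabilities are taken into account.

\subsection{Context and motivation}

Many algorithms for stochastic mean payoff games compute an approximate value and then round it. The accuracy that they need is governed by $\den(\pi)$ for the chains induced by positional strategies. The estimates in \cite{agh,begm} were based on the Hadamard inequality. Skomra used the Markov chain tree formula instead and proved \cite[Theorem~1.1]{skomra} that
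\begin{equation}\label{eq:skomra}
\den(\pi)\le n\min\{D,M^{n-1}\},
\end{equation}
where $D$ is the product of the row denominators of $P$ and $M$ is their least common multiple. This estimate is used in the analysis of value iteration in~\cite{agks}. Tight bounds for absorption probabilities are given in \cite{abs,skomra}.

For fixed $n$ and $M\to\infty$, the bound \eqref{eq:skomra} cannot be lowered by a constant factor \cite[Proposition~3.2]{skomra}. However, the chains that show this are almost deterministic. They leave open what happens when the transition probabilities are fixed and the number of states grows, as for games played with a given coin or die.

The factor $n$ in \eqref{eq:skomra} is an upper bound on the total weight of the rooted spanning trees of the chain, so our question is also an extremal problem about such trees. Lonc, Parol, and Wojciechowski~\cite{lpw} found the largest number of rooted trees in a directed circulant of out-degree two. Li and Yan~\cite{liyan} used the interlace polynomial to study the largest counts in directed multigraphs whose in-degrees and out-degrees all equal two. For general simple directed graphs, Bandekar et al.\ give the degree product bound that corresponds to \eqref{eq:skomra} and a spectral bound \cite[Proposition~1.8 and Theorem~1.9]{bandekar}.

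\subsection{Main results}

Let $P$ be a stochastic matrix with rational entries on the state space $V\coloneqq\{1,\dots,n\}$. Let $M_i$ be the lowest common denominator of its $i$th row, and put
\[
M\coloneqq\lcm(M_1,\dots,M_n),\qquad D\coloneqq M_1\cdots M_n,\qquad Q\coloneqq\lcm\Bigl(\frac{D}{M_1},\dots,\frac{D}{M_n}\Bigr).
\]
Each $D/M_i$ divides both $D$ and $M^{n-1}$, so $Q\le\min\{D,M^{n-1}\}$.

Let $p_1\ge\dots\ge p_n$ be the entries of the $i$th row in nonincreasing order. The \emph{guesswork} of this row is $\sum_s sp_s$. It is the expected number of attempts needed to name the next state when the most likely states are tried first, a quantity studied by Massey~\cite{massey}. For an integer $d\ge1$, we use the truncated version
\[
\gamma_i^{(d)}\coloneqq\sum_{s\le d}sp_s+\frac{d+1}{2}\sum_{s>d}p_s .
\]
It lies between $1$ and $(d+1)/2$, and it equals the guesswork if the row has at most $d$ nonzero entries. We also put
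\[
E_d\coloneqq2(d-1)^2\bigl(d+(d-1)^3\bigr),
\]
so that $E_1=0$, $E_2=6$, and $E_d\le2d^5$. The next theorem is our main result. Its corollary gives a bound that does not involve $\pi$.

\begin{theorem}\label{thm:main}
Suppose that $P$ is irreducible. Then, for every integer $d\ge1$,
\[
\den(\pi)\le Q\,\frac{n+E_d}{\sum_{i}\pi_i\gamma_i^{(d)}} .
\]
\end{theorem}

\begin{corollary}\label{cor:explicit}
Suppose that $P$ is irreducible. Then, for every integer $d\ge1$ and every real $\gamma\ge1$,
\begin{equation}\label{eq:explicit}
\den(\pi)\le\frac{Q}{\gamma}\Bigl(n+E_d+\sum_{i}\max\{\gamma-\gamma_i^{(d)},0\}\Bigr).
\end{equation}
\end{corollary}

The case $d=1$ of Theorem~\ref{thm:main} gives \eqref{eq:skomra}. A larger $d$ gives a smaller bound as soon as $\sum_i\pi_i\gamma_i^{(d)}>1+E_d/n$. For example, take the simple random walk on a strongly connected directed graph with all out-degrees equal to $d$ and no multiple edges. Then \eqref{eq:skomra} gives $nd^{n-1}$, whereas Theorem~\ref{thm:main} gives $\frac{2}{d+1}(n+E_d)d^{n-1}$.

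Proposition~\ref{pr:optimal} provides chains for which the reverse of the inequality in Theorem~\ref{thm:main} holds with $-d^2$ in place of $E_d$. As a consequence, guesswork determines the asymptotics of the largest denominator when all but a few rows have a prescribed shape.

\begin{corollary}\label{cor:extremal}
Let $M\ge2$, and let $p_1\ge\dots\ge p_d>0$ be multiples of $1/M$ with sum $1$ such that $Mp_1$ is coprime to $M$. Put $\gamma\coloneqq\sum_s sp_s$. For $n>d$, consider the irreducible stochastic matrices of order $n$ whose entries are multiples of $1/M$ and in which all but at most $d$ rows have the nonzero entries $p_1,\dots,p_d$, in any positions. The largest value $g_n$ of $\den(\pi)$ over these matrices satisfies
\[
\frac n\gamma\le\frac{g_n}{M^{n-1}}\le\frac n\gamma+\frac{E_d}{\gamma}+d .
\]
\end{corollary}

The case $d=2$ also gives a bound that uses only the denominators of $P$.

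\begin{corollary}\label{cor:rows}
Suppose that $P$ is irreducible and that $K\coloneqq\{i\colon M_i\ge2\}$ is nonempty. Put $m\coloneqq\min_{i\in K}M_i$. Then,
\[
\den(\pi)\le Q\Bigl(n-\frac{m}{m+1}\Bigl(\sum_{i\in K}\frac1{M_i}-6\Bigr)\Bigr).
\]
\end{corollary}

Because of the term $E_d$, Theorem~\ref{thm:main} gives its full gain only when $d^5$ is small compared to $n$. Our second theorem has no such limitation, at the price of an absolute constant. Write $\|P\|_F^2\coloneqq\sum_{i,j}P_{ij}^2$.

\begin{theorem}\label{thm:frobenius}
Suppose that $P$ is irreducible. Then,
\begin{equation}\label{eq:frobenius}
\den(\pi)\le\frac e2\bigl(3\|P\|_F^2-1\bigr)Q .
\end{equation}
\end{theorem}

If no entry of $P$ exceeds $1/d$, then $\|P\|_F^2\le n/d$, so the factor $n$ in \eqref{eq:skomra} drops to at most $4.08\,n/d$. In particular, it drops to a constant when all entries are $O(1/n)$. Example~\ref{ex:frobenius} shows that the coefficient $3e/2$ of $\|P\|_F^2$ cannot be lowered below $2$. As in \cite[Theorem~1.9]{bandekar}, the proof uses Schur's inequality for eigenvalues. For graphs of out-degree $d$, the factor obtained in that paper is exponential in $n/d$, while ours is linear.

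Finally, the bounds pass to chains with rewards in the same way as in \cite[Corollary~1.2]{skomra}. Given $r\in\mathbb Z^n$, the \emph{gain} vector is $\chi\coloneqq\lim_{k\to\infty}\frac1k(r+Pr+\dots+P^{k-1}r)$.

\begin{corollary}\label{cor:gain}
Suppose that $\chi=\eta(1,\dots,1)$, where $P$ need not be irreducible. Then, $\eta$ is rational, and its denominator is bounded by the right-hand sides of \eqref{eq:explicit} and \eqref{eq:frobenius}.
\end{corollary}

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects the facts about rooted trees that we need. Theorem~\ref{thm:main} is proved in Section~\ref{sec:switch}. Its optimality and its corollaries are treated in Section~\ref{sec:optimal}. Section~\ref{sec:spectral} proves Theorem~\ref{thm:frobenius} and Corollary~\ref{cor:gain}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Rooted trees and unicyclic maps}

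We view a map $\varphi\colon V\to V$ as the directed graph with edges $(u,\varphi(u))$, and we count a loop as a cycle. The \emph{orbit} of $u$ is the sequence $u,\varphi(u),\varphi^2(u),\dots$. Every orbit eventually enters a cycle.

\begin{definition}
A map $\varphi$ is \emph{unicyclic} if it has exactly one cycle. The set of vertices of this cycle is denoted by $C(\varphi)$. A \emph{tree rooted at $v$} is a directed graph on $V$ with no directed cycle, in which $v$ has out-degree zero and all other vertices have out-degree one.
\end{definition}

We use a classical correspondence between these objects. If $\varphi$ is unicyclic and $v\in C(\varphi)$, then deleting the edge $(v,\varphi(v))$ leaves a tree rooted at $v$. Conversely, adding any edge $(v,z)$ to a tree rooted at $v$ gives a unicyclic map. Its cycle consists of the vertices on the path from $z$ to $v$ in the tree.

\subsection{Tree formulas for Markov chains}

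For a stochastic matrix $P$ with real entries, put
\[
t_v(P)\coloneqq\sum_{T}\prod_{(u,w)\in T}P_{uw},\qquad W(P)\coloneqq\sum_{v\in V}t_v(P),
\]
where $T$ runs over the trees rooted at $v$. We omit $P$ when it is clear from the context. Note that $t_v$ does not depend on row $v$.

Let $\varphi$ be a random map whose values are independent, with $\varphi(u)$ distributed according to row $u$ of $P$. The correspondence above gives
\begin{equation}\label{eq:prob}
t_v=\mathbb P\bigl(\varphi\text{ is unicyclic and }v\in C(\varphi)\bigr)\le1 .
\end{equation}
The next lemma combines the Markov chain tree formula and the matrix tree theorem, see \cite[Theorems~1.1 and~1.2]{pitman}.

\begin{lemma}\label{le:tree}
If $P$ is irreducible, then $\pi_v=t_v/W$ for all $v$. Moreover, $t_v$ is the principal minor of $I-P$ obtained by deleting row and column $v$.
\end{lemma}

The arithmetic part of our argument is the following observation. It is taken from \cite[Section~3.1]{skomra}, where it is stated with $D$ or $M^{n-1}$ in place of $Q$.

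\begin{lemma}\label{le:denominator}
If $P$ is irreducible and rational, then $QW$ is a common denominator of $\pi$. In particular, $\den(\pi)\le QW$.
\end{lemma}
\begin{proof}
A tree rooted at $v$ uses one entry from each row other than $v$. Hence $(D/M_v)t_v$ is an integer, and so is $Qt_v$. By Lemma~\ref{le:tree}, $\pi_v=Qt_v/(QW)$.
\end{proof}

\section{Proofs of the main theorems}

By Lemma~\ref{le:denominator}, it remains to estimate $W$. The bound \eqref{eq:skomra} comes from applying \eqref{eq:prob} to each root separately. We show that a cycle cannot, on average, pass through a vertex with many successors without missing many other vertices.

\subsection{Switching edges of the cycle}\label{sec:switch}

We begin with simple random walks. Fix $d\ge1$ and, for every $v\in V$, a set $N(v)\subset V$ of size $d_v$, where $1\le d_v\le d$. Loops are allowed, and no connectivity is assumed.

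\begin{proposition}\label{pr:graph}
If row $v$ of $P$ is the uniform distribution on $N(v)$ for every $v$, then
\[
\sum_{v\in V}\frac{d_v+1}{2}\,t_v\le n+E_d .
\]
\end{proposition}

There are $\Omega\coloneqq\prod_vd_v$ maps $\varphi$ with $\varphi(v)\in N(v)$ for all $v$. Let $\U$ be the set of those that are unicyclic. By \eqref{eq:prob}, $\Omega t_v$ is the number of $\varphi\in\U$ with $v\in C(\varphi)$.

A \emph{switch} is a triple $(\varphi,v,y)$ with $\varphi\in\U$, $v\in C(\varphi)$, and $y\in N(v)\setminus\{\varphi(v)\}$. We always write $z\coloneqq\varphi(v)$. Changing the value at $v$ from $z$ to $y$ gives a map $\tilde\varphi\in\U$ with $v\in C(\tilde\varphi)$, and we call $(\tilde\varphi,v,z)$ the \emph{partner} of $(\varphi,v,y)$. This splits the $\Omega\sum_v(d_v-1)t_v$ switches into pairs. Therefore,
\begin{equation}\label{eq:pairs}
\Omega\sum_{v\in V}\frac{d_v+1}{2}\,t_v=\sum_{\varphi\in\U}|C(\varphi)|+\#\{\text{pairs of partners}\}.
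\end{equation}

A switch and its partner determine the same tree rooted at $v$. In this tree, let $c$ be the first common vertex of the paths from $y$ to $v$ and from $z$ to $v$. Let $Y$ and $Z$, respectively, be the parts of these paths strictly before $c$. They are disjoint, they do not contain $v$, and one of them may be empty. The path $Z$ lies on $C(\varphi)$ and the path $Y$ avoids $C(\varphi)$. Passing to the partner exchanges $(y,Y)$ with $(z,Z)$.

\begin{definition}
The switch $(\varphi,v,y)$ is \emph{clean} if there is no $w\in Z$ with $y\in N(w)$. It is \emph{tangled} if neither it nor its partner is clean.
\end{definition}

\begin{lemma}\label{le:clean}
Every $\varphi\in\U$ belongs to at most $n-|C(\varphi)|$ clean switches.
\end{lemma}
\begin{proof}
Let $(\varphi,v,y)$ be a switch. If $y\in C(\varphi)$, then $c=y\ne z$. Hence $Z$ is nonempty and its last vertex is mapped to $y$, so the switch is not clean.

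If $y\notin C(\varphi)$, then $c$ is the first vertex of $C(\varphi)$ on the orbit of $y$, and it does not depend on $v$. List the cycle in order as $c_1=c,c_2,\dots,c_\ell$. If $v=c_i$, then $Z$ consists of $c_{i+1},\dots,c_\ell$. Thus, the switch is clean only if $v$ is the last vertex $w$ of this list with $y\in N(w)$. It follows that each $y\notin C(\varphi)$ occurs in at most one clean switch with the map $\varphi$.
\end{proof}

Now let $(\varphi,v,y)$ be tangled. Let $u$ be the first vertex of $Y$ with $z\in N(u)$, and let $u'$ be the first vertex of $Z$ with $y\in N(u')$, see Figure~\ref{fig:tangled}. Both paths are nonempty, so $y\in Y$ and $z\in Z$. Since $\varphi(u)\in Y\cup\{c\}$ and $\varphi(u')\in Z\cup\{c\}$, we have
\begin{equation}\label{eq:unused}
\varphi(u)\ne z\qquad\text{and}\qquad\varphi(u')\ne y .
\end{equation}
The \emph{length} $\alpha$ of the switch is the number of vertices of $Y$ from $y$ to $u$, both included. The length $\alpha'$ of its partner is then the number of vertices of $Z$ from $z$ to $u'$. The \emph{closure} of the switch is the map $\psi$ given by $\psi(u)=z$, $\psi(u')=y$, and $\psi=\varphi$ elsewhere.

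\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,vx/.style={draw,circle,minimum size=0.75cm,inner sep=0pt}]
\node[vx] (v) at (0,0) {$v$};
\node[vx] (z) at (2,0.9) {$z$};
\node[vx] (y) at (2,-0.9) {$y$};
\node[vx] (a) at (5,0.9) {$u'$};
\node[vx] (b) at (5,-0.9) {$u$};
\node[vx] (c) at (7.5,0) {$c$};
\draw[->] (v) -- (z);
\draw[->,dashed] (v) -- (y);
\draw[->,very thick] (z) -- (a);
\draw[->,very thick] (y) -- (b);
\draw[->,very thick] (a) -- (c);
\draw[->,very thick] (b) -- (c);
\draw[->,dashed] (a) -- (y);
\draw[->,dashed] (b) -- (z);
\draw[->,very thick] (c) to[out=90,in=90,looseness=0.75] (v);
\end{tikzpicture}
\caption{A tangled switch. Thick arrows are paths of $\varphi$, and dashed arrows are edges that $\varphi$ does not use. The coincidences $z=u'$, $y=u$, and $c=v$ are possible.}\label{fig:tangled}
\end{figure}

The next two lemmas control the short and the long tangled switches, respectively.

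\begin{lemma}\label{le:short}
The closure $\psi$ of a tangled switch belongs to $\U$ and satisfies $|C(\psi)|=\alpha+\alpha'$. Every $\psi\in\U$ is the closure of at most $(d-1)^3|C(\psi)|$ tangled switches.
\end{lemma}
\begin{proof}
The paths from $y$ to $u$ and from $z$ to $u'$, together with the edges $(u,z)$ and $(u',y)$, form a cycle of $\psi$ with $\alpha+\alpha'$ vertices. Every orbit of $\varphi$ reaches $z$. Hence every orbit of $\psi$ reaches one of $z,u,u'$, and $\psi$ has no other cycle.

We now recover the switch from $\psi$. There are at most $|C(\psi)|$ choices for $z$, and $u$ is the predecessor of $z$ on $C(\psi)$. By \eqref{eq:unused}, there are at most $d-1$ choices for $\varphi(u)$. The path from $\varphi(u)$ to $v$ in the tree avoids $C(\psi)$, so $\psi$ agrees with $\varphi$ on it, and $\psi(v)=z$. Therefore $v$ is determined: it is the last vertex outside $C(\psi)$ on the $\psi$-orbit of $\varphi(u)$. Next, there are at most $d-1$ choices for $y\in N(v)\setminus\{z\}$, and $u'$ is the predecessor of $y$ on $C(\psi)$. Finally, \eqref{eq:unused} leaves at most $d-1$ choices for $\varphi(u')$. These data determine $(\varphi,v,y)$.
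\end{proof}

\begin{lemma}\label{le:long}
The sum of the lengths of all tangled switches is at most $(d-1)^2n|\U|$.
\end{lemma}
\begin{proof}
This sum counts the tuples $(\varphi,v,y,x)$ in which $(\varphi,v,y)$ is tangled and $x$ is a vertex of $Y$ between $y$ and $u$, both included. Given such a tuple, define $\varphi'$ by $\varphi'(u)=z$ and $\varphi'=\varphi$ elsewhere. Since $u\notin C(\varphi)$ and $z\in C(\varphi)$, the map $\varphi'$ belongs to $\U$ and has the same cycle as $\varphi$.

The pair $(\varphi',x)$ determines $u$, which is the last vertex outside the cycle on the $\varphi'$-orbit of $x$. Hence it determines $z=\varphi'(u)$, and also $v$, which is the predecessor of $z$ on the cycle. There remain at most $d-1$ choices for $\varphi(u)$ and at most $d-1$ choices for $y$. Thus, each of the $n|\U|$ pairs $(\varphi',x)$ comes from at most $(d-1)^2$ tuples.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:graph}]
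Select one switch from each pair of partners. We take a clean one if there is one. Otherwise both are tangled, and we take one with $\alpha\ge\alpha'$. Put
\[
h\coloneqq\frac{n}{2\bigl(d+(d-1)^3\bigr)} .
\]
Call a selected tangled switch \emph{short} if $\alpha\le h$, and \emph{long} otherwise. By Lemma~\ref{le:long}, the number of long switches is at most $(d-1)^2n|\U|/h=E_d|\U|$.

For $\varphi\in\U$, let $a(\varphi)$ be the number of clean switches with the map $\varphi$, and let $b(\varphi)$ be the number of short switches whose closure is $\varphi$. We claim that
\begin{equation}\label{eq:charge}
|C(\varphi)|+a(\varphi)+b(\varphi)\le n .
\end{equation}
The closure of a short switch has a cycle with $\alpha+\alpha'\le2h$ vertices. Hence, if $|C(\varphi)|>2h$, then $b(\varphi)=0$, and \eqref{eq:charge} follows from Lemma~\ref{le:clean}. If $|C(\varphi)|\le2h$, we use the trivial bound $a(\varphi)\le(d-1)|C(\varphi)|$ and Lemma~\ref{le:short} to get
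\[
|C(\varphi)|+a(\varphi)+b(\varphi)\le\bigl(d+(d-1)^3\bigr)|C(\varphi)|\le n .
\]
This proves \eqref{eq:charge}. Summing it over $\U$ and adding the long switches, we see that the right-hand side of \eqref{eq:pairs} is at most $(n+E_d)|\U|\le(n+E_d)\Omega$.
\end{proof}

To pass to arbitrary matrices, we write each row as a mixture of uniform distributions.

\begin{proposition}\label{pr:weighted}
For every stochastic matrix $P$ with real entries and every integer $d\ge1$, we have $\sum_v\gamma_v^{(d)}t_v\le n+E_d$.
\end{proposition}
\begin{proof}
We choose random sets $N(v)$, independently for different $v$. Order the states as $w_1,\dots,w_n$ so that $p_s\coloneqq P_{vw_s}$ is nonincreasing, and put $p_{n+1}\coloneqq0$. Pick $s\in\{1,\dots,n\}$ with probability $s(p_s-p_{s+1})$; these numbers sum to $1$. Let $N(v)$ be a uniformly random subset of $\{w_1,\dots,w_s\}$ of size $d_v\coloneqq\min\{s,d\}$. Let $B$ be the random matrix whose row $v$ is uniform on $N(v)$. Then,
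\[
\E B_{vw_i}=\sum_{s\ge i}(p_s-p_{s+1})=P_{vw_i}.
\]
The rows of $B$ are independent and a tree uses at most one entry of each row, so $\E\,t_v(B)=t_v(P)$.

Put $H(s)\coloneqq s(\min\{s,d\}+1)/2$. The difference $H(s)-H(s-1)$ equals $s$ for $1\le s\le d$ and $(d+1)/2$ for $s>d$. Summation by parts gives
\[
\E\,\frac{d_v+1}{2}=\sum_{s=1}^n(p_s-p_{s+1})H(s)=\gamma_v^{(d)} .
\]
Since $t_v(B)$ does not depend on row $v$, it is independent of $d_v$. Hence the expectation of $\frac{d_v+1}{2}t_v(B)$ is $\gamma_v^{(d)}t_v(P)$. It remains to apply Proposition~\ref{pr:graph} to $B$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{le:tree} and Proposition~\ref{pr:weighted},
\[
W\sum_v\pi_v\gamma_v^{(d)}=\sum_v\gamma_v^{(d)}t_v\le n+E_d .
\]
The claim follows from Lemma~\ref{le:denominator}.
\end{proof}

\subsection{Optimality and consequences}\label{sec:optimal}

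Let $M$, $p_1,\dots,p_d$, and $\gamma$ be as in Corollary~\ref{cor:extremal}. For $n>d$, let $R_n$ be the transition matrix of the chain that moves from $i$ to $i+s$ with probability $p_s$, where every destination larger than $n$ is replaced by $1$.

\begin{proposition}\label{pr:optimal}
The matrix $R_n$ is irreducible and has $Q=M^{n-1}$. Its stationary distribution satisfies
\[
\den(\pi)\ge\frac{nQ}{\gamma}\qquad\text{and}\qquad\den(\pi)\ge Q\,\frac{n-d^2}{\sum_i\pi_i\gamma_i^{(d)}} .
\]
Moreover, $\den(\pi)$ is the denominator of the single entry $\pi_1$.
\end{proposition}
\begin{proof}
The chain can follow the cycle $1,2,\dots,n,1$, so it is irreducible. Each of the first $n-1$ rows contains the entry $p_1$, whose denominator in lowest terms is $M$. The last row has a single nonzero entry. Hence $Q=D=M^{n-1}$.

Every transition increases the label of the state or leads to $1$. Therefore, the random map in \eqref{eq:prob} is always unicyclic, and its cycle is the orbit of $1$. Let $0=S_0<S_1<\cdots$ be the partial sums of independent steps with distribution $(p_s)$, and let $u_i$ be the probability that some $S_k$ equals $i$. Then $t_{i+1}=u_i$ for $0\le i\le n-1$. We have $u_0=1$ and $u_i=\sum_sp_su_{i-s}$ for $i\ge1$, where $u_i=0$ for $i<0$. By induction, $M^iu_i$ is an integer congruent to $(Mp_1)^i$ modulo $M$. It follows that
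\[
QW=\sum_{i=0}^{n-1}M^{n-1}u_i\equiv(Mp_1)^{n-1}\pmod M .
\]
Thus, $QW$ is coprime to $M$, and the fraction $\pi_1=M^{n-1}/(QW)$ is in lowest terms. By Lemma~\ref{le:denominator}, $\den(\pi)=QW$.

Let $\tau\coloneqq\min\{k\colon S_k\ge n\}$. This is the number of partial sums smaller than $n$, so $W=\E\tau$. Wald's identity gives $\gamma W=\E S_\tau\ge n$, which proves the first inequality. The first $n-d$ rows have $\gamma_i^{(d)}=\gamma$. Since $t_i\le1$ and $\gamma\le d$, we get
\[
W\sum_i\pi_i\gamma_i^{(d)}=\sum_i\gamma_i^{(d)}t_i\ge\gamma(W-d)\ge n-d^2,
\]
which proves the second one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Since $0\le t_i\le1$, we have $\gamma t_i\le\gamma_i^{(d)}t_i+\max\{\gamma-\gamma_i^{(d)},0\}$. Sum over $i$ and apply Proposition~\ref{pr:weighted} and Lemma~\ref{le:denominator}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extremal}]
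The matrix $R_n$ belongs to the class in question, so Proposition~\ref{pr:optimal} gives the lower bound. For any matrix of this class, we have $Q\le M^{n-1}$, and the sum in \eqref{eq:explicit} has at most $d$ nonzero terms, each smaller than $\gamma$. This gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rows}]
If $i\in K$, then the second largest entry of row $i$ is at least $1/M_i$, and hence $\gamma_i^{(2)}\ge1+1/M_i$. If $i\notin K$, then $\gamma_i^{(2)}=1$. Take $d=2$ and $\gamma=1+1/m$ in \eqref{eq:explicit}, and put $\sigma\coloneqq\sum_{i\in K}1/M_i$. The sum in \eqref{eq:explicit} is at most $n/m-\sigma$, so $\den(\pi)\le Q(\gamma n+6-\sigma)/\gamma$.
\end{proof}

\subsection{An eigenvalue estimate}\label{sec:spectral}

Let $P$ be irreducible, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$. For $i\ge2$ we have $|\lambda_i|\le1$ and $\lambda_i\ne1$. By Lemma~\ref{le:tree}, $W$ is the sum of the principal minors of $I-P$ of order $n-1$. Hence,
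\begin{equation}\label{eq:product}
W=\prod_{i=2}^n(1-\lambda_i).
\end{equation}

\begin{lemma}\label{le:disc}
If $w\in\mathbb C$ satisfies $|w|\le1$ and $w\ne1$, then $\re\frac{w^2}{1-w}\ge-\frac32|w|^2$.
\end{lemma}
\begin{proof}
Put $a\coloneqq\re w$ and $\rho\coloneqq|w|^2$. Then,
\begin{align*}
|1-w|^2\Bigl(\re\frac{w^2}{1-w}+\frac32\rho\Bigr)&=2a^2-\rho-a\rho+\frac32\rho(1-2a+\rho)\\
&=2(a-\rho)^2+\frac12\rho(1-\rho)\ge0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frobenius}]
The polynomial $f(x)\coloneqq\prod_{i\ge2}(1-x\lambda_i)$ is real, has no zero in $[0,1]$, and satisfies $f(0)=1$. It is therefore positive on $[0,1]$. By \eqref{eq:product}, $f(1)=W$. Since $\tr P^k\ge0$ for all $k$, for $0\le x<1$ we have
\begin{equation}\label{eq:inside}
(1-x)f(x)=\det(I-xP)=\exp\Bigl(-\sum_{k\ge1}\frac{x^k}{k}\tr P^k\Bigr)\le1 .
\end{equation}

Schur's inequality states that $\sum_{i}|\lambda_i|^2\le\|P\|_F^2$, see \cite[Lemma~2.9]{bandekar}. In particular, $\beta\coloneqq(3\|P\|_F^2-1)/2\ge1$. We also have $\sum_{i\ge2}\lambda_i=\tr P-1\ge-1$. For $0<x\le1$, Lemma~\ref{le:disc} now gives
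\[
\frac{f'(x)}{f(x)}=-\sum_{i\ge2}\lambda_i-\frac1x\sum_{i\ge2}\re\frac{(x\lambda_i)^2}{1-x\lambda_i}\le1+\frac32\bigl(\|P\|_F^2-1\bigr)=\beta .
\]
Integrating over $[1-1/\beta,1]$ and using \eqref{eq:inside}, we obtain $W\le e\,f(1-1/\beta)\le e\beta$. The claim follows from Lemma~\ref{le:denominator}.
\end{proof}

\begin{example}\label{ex:frobenius}
Take $M=d\ge2$ and $p_1=\dots=p_d=1/d$. Then $\|R_n\|_F^2\le n/d+d$, while $\den(\pi)\ge2nQ/(d+1)$ by Proposition~\ref{pr:optimal}. Letting first $n$ and then $d$ tend to infinity shows that the coefficient of $\|P\|_F^2$ in \eqref{eq:frobenius} cannot be smaller than $2$.
\end{example}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Let $P'$ be the restriction of $P$ to a recurrent class, and let $\pi'$ be its stationary distribution. The gain on this class is $\sum_ir_i\pi'_i$, so $\eta$ is rational and its denominator divides $\den(\pi')$. Apply Corollary~\ref{cor:explicit} and Theorem~\ref{thm:frobenius} to $P'$. Restriction does not change $M_i$ or $\gamma_i^{(d)}$ for the states of the class, and it does not increase $n$, $Q$, or $\|P\|_F$. Hence the bounds for $P'$ are at most those for $P$.
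\end{proof}

We close with two consequences of \eqref{eq:product} for Proposition~\ref{pr:graph}.

\begin{remark}
Fix $d\ge2$. Among directed graphs on $n$ vertices with all out-degrees equal to $d$ and no multiple edges, the largest total number of rooted spanning trees is $\bigl(\frac{2n}{d+1}+O(1)\bigr)d^{n-1}$ as $n\to\infty$. Indeed, the number of trees is $d^{n-1}W$, so the upper bound is Proposition~\ref{pr:graph}. For the lower bound, take the circulant with steps $1,\dots,d$, and write $1-(x+\dots+x^d)/d=(1-x)q(x)$. Then $q(0)=1$ and $q(1)=(d+1)/2$. By the triangle inequality, all zeros $\zeta$ of $q$ satisfy $|\zeta|>1$. Hence \eqref{eq:product} gives
\[
W=\prod_{\omega^n=1,\ \omega\ne1}(1-\omega)q(\omega)=\frac{2n}{d+1}\prod_{\zeta}(1-\zeta^{-n})=\frac{2n}{d+1}+o(1).
\]
\end{remark}

\begin{remark}
An additive term is necessary in Proposition~\ref{pr:graph} for every $d\ge2$. The complete directed graph without loops on $n=d+1$ vertices has $W=(1+1/d)^d\ge9/4$, so the left-hand side of the proposition is at least $n+(d+1)/8$. We have not determined the best order of this term between $d$ and $d^5$.
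\end{remark}

\end{document}
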